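# A SHORT PROOF OF THE CONFIDENCE BOUND FOR CONSTRAINT LEARNING FROM HUMAN FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraint learning from human feedback (CLHF) infers safety constraints from labeled trajectories. The main theorem of *Foundation of Scalable Constraint Learning from Human Feedback* is a confidence bound for this task, uniform over hypotheses and sample sizes. We give a shorter, self-contained proof with the same constants. The idea is to move the quadratic term of the bound into the loss, which does not increase the Lipschitz constant. This one observation handles both concentration and discretization. It removes the need for Hoeffding's lemma and cumulant generating functions, and it supplies a step missing from the original argument.

## 1 INTRODUCTION

Safety constraints in reinforcement learning are often easier to recognize than to write down. Anonymous (n.d.), hereafter the source paper, therefore fits a decision function to trajectories that an annotator has marked as safe or unsafe. Its Theorem 1 shows that any hypothesis whose empirical risk is nearly as low as that of the optimal decision function must be close to it on the observed trajectories. This holds even when the trajectories are chosen adaptively.

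The only earlier proof of this theorem that we know is the original one, which follows Russo and Van Roy (2013). It dominates the loss differences by an auxiliary sequence and bounds the conditional means and cumulant generating functions of that sequence. It then applies a martingale concentration lemma, tunes a parameter, and passes to a finite cover.

In Section 3, we state the theorem and explain how a single calculus lemma replaces most of these steps. The complete proof is in Appendix A. It uses no lemma of the source paper and quotes no concentration inequality.

In Section 4, we compare the two proofs step by step.

## 2 BACKGROUND AND NOTATIONS

Let $\mathcal T$ be the finite set of valid trajectories, $H$ the horizon, and $I:=[-H,H]$. No other feature of the underlying decision process is needed.

### 2.1 Trajectory Feedback

The data are pairs $(\tau_k,y_k)\in\mathcal T\times\{-1,+1\}$ for $k\in\mathbb N=\{1,2,\dots\}$. The law of $\tau_k$ may depend arbitrarily on the earlier pairs. Given those pairs and $\tau_k$, the label $y_k$ has a fixed law $\rho(\cdot\mid\tau_k)$.

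### 2.2 Decision Functions and Losses

A decision function is a map $d:\mathcal T\to I$ (see Remark 1 about this range). Let $\mathcal H$ be any nonempty class of decision functions, and let $\mathcal N_\alpha$ be its $\alpha$-covering number in the sup norm. The loss satisfies the following condition, which is Assumption 2 of the source paper.

**Assumption 1.** *There are $L,\sigma>0$ such that $\ell$ is differentiable and $L$-Lipschitz on $I$, and*
$$\ell(u)\ge \ell(a)+\ell'(a)(u-a)+\sigma(u-a)^2\qquad\text{for all }u,a\in I. \tag{1}$$

For the first $K$ pairs, the empirical risk and the empirical squared distance are
$$\mathfrak R_K(d):=\frac1K\sum_{k=1}^K\ell\big(y_kd(\tau_k)\big),\qquad L_{2,K}(d,d'):=\frac1K\sum_{k=1}^K\big(d(\tau_k)-d'(\tau_k)\big)^2 .$$
The optimal decision function is
$$d^\star(\tau):=\operatorname*{arg\,min}_{x\in I}\ \mathbb E_{Y\sim\rho(\cdot\mid\tau)}[\ell(Yx)].$$
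It need not belong to $\mathcal H$, and it may take values at the endpoints of $I$.

## 3 THEORETICAL ANALYSIS

### 3.1 The Confidence Bound

We prove the following statement in Appendix A.

**Theorem 1** (Theorem 1 of the source paper)**.** *Suppose Assumption 1 holds, and let $\delta\in(0,1)$ and $\alpha>0$. With probability at least $1-\delta$, simultaneously for all $d\in\mathcal H$ and $K\in\mathbb N$,*
$$\mathfrak R_K(d^\star)-\mathfrak R_K(d)\le \alpha L+\frac{L^2}{\sigma K}\log\frac{\mathcal N_\alpha}{\delta}-\frac{\sigma}{2}L_{2,K}(d,d^\star). \tag{2}$$

For example, suppose that $d^\star\in\mathcal H$ and that $\widehat d$ minimizes $\mathfrak R_K$ over $\mathcal H$. The left side of (2) is then nonnegative at $d=\widehat d$, so
$$L_{2,K}(\widehat d,d^\star)\le\frac{2\alpha L}{\sigma}+\frac{2L^2}{\sigma^2K}\log\frac{\mathcal N_\alpha}{\delta}.$$

**Remark 1.** *The source paper uses the condition $|d|\le H$ implicitly, when it applies (1) at $u=y_kd(\tau_k)$. Its parameterization formally allows values up to $H^2$, but the theorem is false without the condition (Appendix B). Our proof works with any positive number in place of $H$. It therefore also covers the larger range, provided that Assumption 1 and $d^\star$ refer to $[-H^2,H^2]$.*

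### 3.2 Proposed Offset Loss

We treat the three data-dependent terms of (2) as one quantity. Define
$$g_a(u):=\ell(u)-\ell(a)-\frac\sigma2(u-a)^2,\qquad \eta:=\frac{\sigma}{L^2}. \tag{3}$$
Theorem 1 is a lower bound on the sum of $g_a(u)$ over the data, with $a=y_kd^\star(\tau_k)$ and $u=y_kd(\tau_k)$.

Subtracting the quadratic moves the slope $\ell'(u)$ toward $\ell'(a)$, and strong convexity prevents it from overshooting. Hence $g_a$ is still $L$-Lipschitz, so passing to a cover costs at most $\alpha L$ per sample. The same slope bound shows that $e^{-\eta g_a}$ lies below its tangent line at $a$. Since $d^\star$ is optimal, this tangent line has mean at most one over the label. Multiplying over the samples gives a supermartingale, and stopping it gives (2).

## 4 WHICH STEPS ARE NO LONGER NEEDED?

Table 1 lists the ingredients of the two proofs.

**Table 1: Comparison of the Proofs.**

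| Step | Source paper | This paper |
|---|---|---|
| Random variables | Loss differences and a dominating sequence | The offset loss alone |
| One sample | First-order optimality, and a cumulant bound from Hoeffding's lemma | First-order optimality, applied to a tangent line |
| All sample sizes | An imported lemma on cumulant generating functions, then a choice of its parameter | One stopped supermartingale |
| All hypotheses | Lipschitz continuity of $\ell$, with the quadratic term left untreated | The slope bound already used for one sample |

The last row also concerns completeness. When the original proof replaces $d$ by a nearby element $c$ of the cover, it compares their empirical risks. It does not compare $L_{2,K}(d,d^\star)$ with $L_{2,K}(c,d^\star)$. The direct estimate
$$\frac\sigma2\,\big|L_{2,K}(d,d^\star)-L_{2,K}(c,d^\star)\big|\le 2\sigma H\alpha$$
would add a term to (2). The Lipschitz continuity of $g_a$ shows that no such term is needed, and it could be appended to the original proof as a repair. Once it is available, however, one more derivative replaces the whole cumulant calculation.

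## 5 RELATED WORK

**Confidence Sets for Adaptive Data:** Theorem 1 is due to Anonymous (n.d.). The combination of an exponential supermartingale with a sup-norm cover comes from the least-squares analysis of Russo and Van Roy (2013); see also Ayoub et al. (2020). We keep this outline, as well as the source paper's use of first-order optimality. Our stopping argument is the usual proof of the inequality of Ville (1939). Bakhtiari et al. (2025) treat more general losses under boundedness and variance conditions. They use Bernstein-type concentration, and their confidence widths contain an iterated logarithm of the sample size.

**Exp-Concavity:** It is classical that a strongly convex Lipschitz function is exp-concave (Hazan et al., 2007). The second half of our Lemma 1 is the tangent-line form of this fact, proved here without second derivatives. It is also known that exp-concavity on a convex set implies the *central condition*, namely that the exponentiated negative excess loss has mean at most one (van Erven et al., 2015; Mehta, 2017, Lemma 1). For the logarithmic loss, this goes back to Li (1999). Dey et al. (2024) use the central condition for anytime-valid inference on risk minimizers. Applied directly to $\ell$, this reasoning gives a bound without the negative quadratic term in (2).

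**Quadratic Offsets:** Negative quadratic terms underlie offset Rademacher complexities (Liang et al., 2015). Vijaykumar (2021) extends these to exp-concave and uniformly convex losses for independent data, using symmetrization and contraction. In optimization, Zhou et al. (2020) work with an objective from which a quadratic centered at the minimizer has been subtracted. Our contribution is to apply the exp-concavity argument to the offset loss (3), and to use the fact that it remains $L$-Lipschitz for both concentration and covering.

## 6 CONCLUSION

We proved the confidence bound for CLHF, with its stated constants, from one calculus lemma and one stopped supermartingale. Keeping the quadratic term inside the loss shortens the concentration argument and completes the covering argument.

## REFERENCES

Anonymous. Foundation of scalable constraint learning from human feedback. Manuscript under double-blind review, n.d.

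Daniel Russo and Benjamin Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *Advances in Neural Information Processing Systems*, 2013.

Alex Ayoub, Zeyu Jia, Csaba Szepesvári, Mengdi Wang, and Lin F. Yang. Model-based reinforcement learning with value-targeted regression. In *International Conference on Machine Learning*, 2020. arXiv:2006.01107.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Alireza Bakhtiari, Alex Ayoub, Samuel Robertson, David Janz, and Csaba Szepesvári. Eluder dimension: localise it! In *Advances in Neural Information Processing Systems*, 2025. Corrected version, arXiv:2601.09825.

Elad Hazan, Amit Agarwal, and Satyen Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

Tim van Erven, Peter D. Grünwald, Nishant A. Mehta, Mark D. Reid, and Robert C. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16, 2015. arXiv:1507.02592.

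Nishant A. Mehta. Fast rates with high probability in exp-concave statistical learning. In *International Conference on Artificial Intelligence and Statistics*, 2017. arXiv:1605.01288.

Jonathan Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

Neil Dey, Ryan Martin, and Jonathan P. Williams. Generalized universal inference on risk minimizers. arXiv:2402.00202, 2024.

Tengyuan Liang, Alexander Rakhlin, and Karthik Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

Suhas Vijaykumar. Localization, convexity, and star aggregation. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2105.08866.

Kaiwen Zhou, Anthony Man-Cho So, and James Cheng. Boosting first-order methods by shifting objective: New schemes with faster worst-case rates. In *Advances in Neural Information Processing Systems*, 2020. arXiv:2005.12061.

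## A PROOF OF THEOREM 1

We begin with the calculus lemma, using $g_a$ and $\eta$ from (3).

**Lemma 1.** *For every $a\in I$, the function $g_a$ is $L$-Lipschitz on $I$, and*
$$e^{-\eta g_a(u)}\le 1-\eta\,\ell'(a)(u-a)\qquad\text{for all }u\in I.$$

*Proof.* Let $u\ne a$. Adding (1) to the same inequality with $u$ and $a$ exchanged shows that $\kappa:=\frac{\ell'(u)-\ell'(a)}{u-a}\ge2\sigma$. Therefore
$$g_a'(u)=\ell'(a)+(\kappa-\sigma)(u-a)$$
lies between $\ell'(a)$ and $\ell'(u)$. Thus $|g_a'(u)|\le L$, which proves the first claim.

Next, the function $\varphi(u):=e^{\eta g_a(u)}\big(1-\eta\,\ell'(a)(u-a)\big)$ has derivative
$$\varphi'(u)=\eta\,e^{\eta g_a(u)}\,(u-a)\,\big[\kappa-\sigma-\eta\,\ell'(a)\,g_a'(u)\big].$$
The bracket is at least $\sigma-\eta L^2=0$. So $\varphi$ is nonincreasing to the left of $a$ and nondecreasing to the right. Hence $\varphi\ge\varphi(a)=1$, which is the second claim. □

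*Proof of Theorem 1.* For $d:\mathcal T\to I$, put
$$G_k(d):=g_{y_kd^\star(\tau_k)}\big(y_kd(\tau_k)\big),\qquad S_K(d):=\sum_{k=1}^KG_k(d).$$
Since $y_k^2=1$, we have $S_K(d)=K\big[\mathfrak R_K(d)-\mathfrak R_K(d^\star)-\frac\sigma2L_{2,K}(d,d^\star)\big]$. Thus (2) is the inequality
$$S_K(d)\ge-K\alpha L-\frac1\eta\log\frac{\mathcal N_\alpha}{\delta}. \tag{4}$$

Fix an $\alpha$-cover $\mathcal C$ of $\mathcal H$ of size $\mathcal N_\alpha$. We may assume that its elements take values in $I$, since clipping to $I$ does not increase the distance to any member of $\mathcal H$.

Let $\mathbb E_k$ denote expectation given the first $k-1$ pairs and $\tau_k$. For $c\in\mathcal C$, write $x=c(\tau_k)$ and $x^\star=d^\star(\tau_k)$. By Lemma 1,
$$\mathbb E_k\big[e^{-\eta G_k(c)}\big]\le1-\eta\,(x-x^\star)\,\mathbb E_k\big[y_k\ell'(y_kx^\star)\big]\le1 .$$
The last inequality holds because $x^\star$ minimizes $z\mapsto\mathbb E_k[\ell(y_kz)]$ on $I$, so the derivative at $x^\star$ in the direction $x-x^\star$ is nonnegative. Consequently,
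$$W_K:=\frac1{\mathcal N_\alpha}\sum_{c\in\mathcal C}e^{-\eta S_K(c)},\qquad W_0=1,$$
is a nonnegative supermartingale for the filtration generated by the pairs.

Let $J$ be the first $K$ with $W_K\ge1/\delta$, and let $J=\infty$ if there is none. The stopped process is again a supermartingale, so for every $n$,
$$\mathbb P(J\le n)\le\delta\,\mathbb E\big[W_{\min(J,n)}\big]\le\delta .$$
Hence $J=\infty$ with probability at least $1-\delta$. On this event, $S_K(c)\ge-\eta^{-1}\log(\mathcal N_\alpha/\delta)$ for all $c\in\mathcal C$ and all $K$.

Finally, given $d\in\mathcal H$, choose $c\in\mathcal C$ with $\|d-c\|_\infty\le\alpha$. The Lipschitz claim of Lemma 1 gives $S_K(d)\ge S_K(c)-K\alpha L$, and (4) follows. □

## B NECESSITY OF THE RANGE CONDITION IN REMARK 1

Take $H=2$ and a single trajectory whose label is always $+1$. The logistic loss $\ell(u)=\log(1+e^{-u})$ satisfies Assumption 1 on $[-2,2]$ with $L=1$ and some $\sigma>0$. It is strictly decreasing, so $d^\star=2$.

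Let $\mathcal H$ consist of the single constant $d=4=H^2$, so that $\mathcal N_\alpha=1$, and take $\alpha=\sigma$. The left side of (2) equals $\ell(2)-\ell(4)>0$ for every $K$. The right side equals $-\sigma+(\sigma K)^{-1}\log(1/\delta)$, which is negative for large $K$. So for this class, which violates $|d|\le H$, the conclusion of Theorem 1 fails with probability one. □
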